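# When Can Random Subspace Algorithms Attain the Second-order Rate in Nonconvex Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

A random subspace method chooses each step by examining the objective on a fresh $s$-dimensional Gaussian subspace through the current iterate. Second-order methods of this kind find an $\varepsilon$-stationary point in $O(\varepsilon^{-3/2})$ iterations when $s$ is at least the rank $r$ of the problem. We study what the whole class can achieve when $r>s$, allowing arbitrary step rules. If $r/s$ exceeds a polylogarithmic threshold, every method needs $\Omega((r/s)\varepsilon^{-2})$ iterations, even if it sees the entire restricted function. Random subspace gradient descent is then optimal up to a constant factor. Methods that never increase the objective need order $\varepsilon^{-2}$ iterations already when $r=s+3$. Nevertheless, the second-order rate is attainable in every fixed dimension without a rank assumption. We propose the Random Subspace Nested Radius (RSNR) method, which reads the sign of one directional derivative per iteration and finds an approximate second-order stationary point in $\varepsilon^{-3/2}\,\mathrm{polylog}(1/\varepsilon)$ iterations. Its dependence on the dimension $n$ is $n^{O(q)}$ when the positive Hessian eigenvalues form $q$ clusters, and we show that a dependence of this form is necessary.

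## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is twice continuously differentiable and bounded below, and need not be convex. At iteration $k$, a random subspace method draws a Gaussian matrix $P_k\in\mathbb R^{s\times n}$, examines the restricted function
$$\tilde f_k(u)=f(x_k+P_k^\top u),\qquad u\in\mathbb R^s,$$
and moves to $x_{k+1}=x_k+P_k^\top u_k$. Derivatives are needed in only $s$ variables, and $x_k$ is the only $n$-dimensional vector carried between iterations.

**Table 1.** Iteration bounds for random subspace methods. Here $r$ is the rank of the problem and $q\le n$ is the number of clusters of positive Hessian eigenvalues. The last column indicates a second-order guarantee.

| | Method | Condition | Iterations | SOSP |
|---|---|---|---|---|
| Kozak et al. (2021) | gradient descent | none | $O(\varepsilon^{-2})$ | |
| Fuji et al. (2022) | regularized Newton | none | $O(\varepsilon^{-2})$ | |
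| Cartis et al. (2025) | cubic regularization | $s\gtrsim r$ | $O(\varepsilon^{-3/2})$ | ✓ |
| Higuchi et al. (2025) | homogenized trust region | $s\ge r$ | $O(\varepsilon^{-3/2})$ | ✓ |
| Theorem 3.1 | RSNR | any $s\ge1$ | $(n\log\frac n\varepsilon)^{O(q)}\varepsilon^{-3/2}$ | ✓ |
| Theorem 3.2 | every method | $r\ge s\,\mathrm{polylog}$ | $\Omega((r/s)\varepsilon^{-2})$ | |
| Theorem 3.3 | every descent method | $r=s+3$ | $\Omega(s^{-3/2}\varepsilon^{-2})$ | |

**Overview of existing random subspace methods:** The methods in Table 1 differ in how they choose $u_k$. Higuchi et al. (2025) ask how much the guarantees can be improved by working with gradients and Hessians inside the subspace. Their method, RSHTR, needs $O((n/s)^{3/4}\varepsilon^{-3/2})$ iterations when $f$ has effective dimension at most $s$.

For general $f$, their analysis assumes $s=O(n\varepsilon^{1/\tau})$ for some $\tau>0$ and gives $O((n/s)^{3/2+3\tau/4}\varepsilon^{-3/2})$ iterations. Under that assumption, this is larger than the $O((n/s)\varepsilon^{-2})$ bound of subspace gradient descent. The general case therefore leaves the following question.

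*Once the rank exceeds $s$, can any rule for choosing the step improve on random subspace gradient descent?*

**Our research idea:** A step in a random subspace consists of a small drift along the negative gradient and a much larger isotropic error. Progress along a small Hessian eigenvalue requires a long step. The error of that step disturbs the directions with larger eigenvalues, and these must be repaired before the small eigenvalue can be seen again.

For the lower bound, we construct a supermartingale that charges each step for these repairs. With enough eigenvalue scales, the charge cancels the benefit of every long step. For the upper bound, we carry out the repairs recursively. Prescribing the *lengths* of the steps makes one schedule work for every location of the eigenvalues, and the depth of the recursion is the number of eigenvalue clusters.

**Contribution:** We prove the following results.

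- RSNR finds an approximate second-order stationary point at the rate $\varepsilon^{-3/2}$, up to logarithms, in every fixed dimension $n\ge3$. It works with $s=1$ and needs no rank assumption (Theorem 3.1).
- If $r/s$ is at least polylogarithmic in $r/\varepsilon$, the optimal complexity of the class is $\Theta((r/s)\varepsilon^{-2})$. Hessians, higher derivatives, global subproblem solvers and long steps cannot improve it (Theorem 3.2).
- Every exponent in $(3/2,2)$ is attainable, but only with a prefactor of at least $\exp(\Omega(\min\{n/s,\sqrt n\}))$. For $q$ clusters, a factor $n^{\Omega(q)}$ is necessary (Corollary 3.1).
- For descent methods, including RSHTR, the assumption $r\le s$ cannot be weakened to $r\le s+3$ (Theorem 3.3).
- The local linear rate $1-\Theta(s/(n\kappa))$ is optimal for the whole class when $n/s$ is at least polylogarithmic in $n\kappa$, where $\kappa$ is the condition number (Theorem 3.4).

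### 1.1 Existing complexity bounds and related techniques

For unrestricted algorithms and functions with Lipschitz gradient and Hessian, the optimal dimension-free rate is $\varepsilon^{-3/2}$ with full Hessians (Carmon et al., 2020). With gradients it is $\varepsilon^{-7/4}$ (Li and Lin, 2023; Zhou, 2026; Zhang et al., 2026). Algorithms that store a Hessian approximation need about $n^{1/3}\varepsilon^{-3/2}$ gradients (Adil et al., 2025; Wu et al., 2026). General oracle bounds of this type cannot give the exponent $2$.

Cartis et al. (2010) construct examples with exponent $2$ for particular full-space algorithms. Jägersküpper (2008) proves lower bounds linear in $n$ for direct search with isotropic sampling. Fuji et al. (2022) rule out local superlinear convergence of their subspace Newton method on strongly convex functions. Our lower bounds apply to all step rules and capture the joint dependence on dimension and accuracy.

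Long steps do accelerate full gradient descent on convex problems (Young, 1953; Grimmer, 2024; Altschuler and Parrilo, 2025). Theorem 3.2 shows that this effect disappears in small random subspaces.

The closest precursor of RSNR is the Big-Step-Little-Step method of Kelner et al. (2022), from which we take the idea of recursively interleaving long and short steps. They treat strongly convex objectives and tune the step sizes to known curvature scales. RSNR handles nonconvex objectives whose scales are unknown and change along the trajectory. Its basic step resembles that of Bergou et al. (2020), except that it is taken even when $f$ increases.

**Notations.** The symbols $c,C$ denote positive absolute constants whose values may change between occurrences. A point $x$ is an $\varepsilon$-FOSP if $\|\nabla f(x)\|\le\varepsilon$. It is an $\varepsilon$-SOSP if also $\nabla^2f(x)\succeq-\sqrt{M\varepsilon}\,I$, where $M$ is the Lipschitz constant of the Hessian. A function has effective dimension $r$ if $f(x)=f(\Pi x)$ for an orthogonal projection $\Pi$ of rank $r$. The entries of $P_k$ are independent $\mathcal N(0,1)$ variables; the scaling plays no role.

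## 2 Proposed method

### 2.1 Existing algorithms: a common model

**Definition 1.** A *random subspace method* generates $x_{k+1}=x_k+P_k^\top u_k$ from independent Gaussian matrices $P_0,P_1,\dots$. The vector $u_k$ may be any measurable function of

- the entire restricted function $\tilde f_k$ and the Gram matrix $P_kP_k^\top$;
- the objective $f$, the starting point, the earlier matrices $P_0,\dots,P_{k-1}$, and an independent random seed.

It is a *descent method* if $f(x_{k+1})\le f(x_k)$ almost surely whenever $f$ is a convex quadratic.

The only restriction on information is that the current sketch is seen through $\tilde f_k$ and $P_kP_k^\top$. Allowing knowledge of $f$ and of the past strengthens our lower bounds. RSNR does not use this knowledge.

The model contains the Gaussian and Haar versions of the algorithms in Table 1. It permits line searches, rejected steps, and any number of inner iterations in the same subspace. Several sketches examined together can be stacked into one. It does not contain coordinate sketches or methods that move along stored vectors, such as the momentum method of Omiya et al. (2026).

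RSHTR is a descent method. Write $\tilde g,\tilde H$ for the gradient and Hessian of $\tilde f_k$ at zero. On a convex quadratic with $\tilde g\ne0$, its step is $\eta u$, where $0<\eta\le1$ and $(\tilde H+\theta I)u=-\tilde g$ for some $\theta\ge0$. The change in $f$ is then at most $(\eta-\eta^2/2)\tilde g^\top u\le0$.

### 2.2 Random Subspace Nested Radius method: RSNR

RSNR uses only the first row of each sketch, so it applies for every $s\ge1$. We set $\operatorname{sign}(0)=1$. The parameters are specified in (1) below.

**Algorithm 1 (RSNR).**

```
procedure Step(ℓ)
    draw P_k and let ξ be its first row, normalized to unit length
    x ← x − ℓ · sign(⟨ξ, ∇f(x)⟩) · ξ

procedure Relax(d, ρ)
    if d = 0 then return
    Relax(d−1, ρ)
    Δ ← 3ρ
    while Δ > σ^(q−d) δ do
        Step(σΔ)
        Relax(d−1, 2σΔ)
        Δ ← (1 − ασ)Δ

procedure Cycle
    Step(χ)
    Relax(q, R)
    repeat ⌈1/(ασ)⌉ times
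        Step(σR)                      (an "outer step")
        Relax(q, σR)

draw an integer uniformly from {1,…,U}, run that many cycles, and return x
```

The call $\mathrm{Relax}(d,\rho)$ repairs a displacement of size $\rho$ in the $d$ largest eigenvalue clusters. The first step of a cycle moves the iterate off a possible saddle, and the outer steps complete the escape. All step lengths are fixed before the run.

### 2.3 Total computational complexity and space complexity

Each iteration needs the sign of one directional derivative and $O(n)$ further operations. The method stores two vectors and $O(q)$ scalars. It uses no function values or Hessians and does not estimate eigenvalues. Its constants are large: its purpose is to show what the class can achieve, and we make no claim about practical performance.

## 3 Theoretical analysis

We first analyze RSNR and then give the global and local lower bounds. The proofs are in Appendix B.

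**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, the Hessian is $M$-Lipschitz, and $f(x_0)-\inf f\le D$, where $L,M,D>0$.

**Assumption 2.** At every $x$, the positive eigenvalues of $\nabla^2f(x)$ are covered by $q$ intervals of the form $[a,2a]$, where $1\le q\le n$. The intervals may depend on $x$.

Assumption 2 always holds with $q=n$. It holds with $q=r$ if all Hessians have rank at most $r$. It can also hold with small $q$ for Hessians of full rank, and it does not restrict negative eigenvalues.

### 3.1 Global convergence to an $\varepsilon$-SOSP

Let $n\ge3$ and
$$\Lambda_0=\log\big(n+D\sqrt M\,\varepsilon^{-3/2}+L/\sqrt{M\varepsilon}\big).$$
Choose a sufficiently large absolute constant $C_1$, then a sufficiently large $C_2$, and set
$$
\begin{gathered}
\alpha=\frac1{7n},\qquad R=n^{-C_1q}\sqrt{\varepsilon/M},\qquad \Lambda=C_2q\Lambda_0,\qquad \nu=\frac R{10^8n^3},\qquad \chi=16\sqrt n\,\nu,\\
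\sigma=\frac{\alpha\nu^2}{36q\Lambda R^2},\qquad \delta=\min\Big\{\sigma R,\frac{MR^2}L\Big\},\qquad U=\Big\lceil\frac D{MR^3}\Big\rceil,\qquad \bar R=(49n)^{q+1}R .
\end{gathered}\tag{1}
$$

Individual steps can increase $f$. A whole cycle decreases it in expectation unless the cycle is likely to end at an $\varepsilon$-SOSP.

**Lemma 3.1.** Suppose Assumptions 1 and 2 hold, and run one cycle from $\bar x$ to $\bar x^+$. There is an event $\mathcal N$ of probability at least $1-0.01/U$ such that
$$
\mathbb E\big[\mathbf 1_{\mathcal N}\,(f(\bar x^+)-f(\bar x))\big]\le400nM\bar R^3\Big(0.01-0.1\Pr[\mathcal N,\ \bar x^+\text{ is not an }\varepsilon\text{-SOSP}]\Big).
$$

**Theorem 3.1 (Second-order rate without a rank assumption).** Suppose Assumptions 1 and 2 hold and $n\ge3$. With the parameters (1), RSNR makes at most
$$(n\Lambda_0)^{Cq}\big(1+D\sqrt M\,\varepsilon^{-3/2}\big)$$
iterations and returns an $\varepsilon$-SOSP with probability at least $4/5$.

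Taking $q=n$ gives $\varepsilon^{-3/2}\,\mathrm{polylog}(1/\varepsilon)$ iterations in fixed dimension under Assumption 1 alone. For fixed $q$, the bound is polynomial in $n$.

### 3.2 Lower bounds for reaching an $\varepsilon$-FOSP

The hard functions are convex quadratics, so they satisfy the Hessian Lipschitz condition for every $M$.

Fix integers $r\le n$ and $J\ge1$, and real numbers $b\ge2$ and $w\in[\sqrt2,b]$. Put $m=\lfloor r/(2J)\rfloor$. Split $r$ of the coordinates into blocks $x^{(0)},\dots,x^{(J)}$ of sizes $n_0=r-Jm$ and $n_1=\dots=n_J=m$, and define
$$f(x)=\frac12\sum_{j=0}^J\lambda_j\|x^{(j)}\|^2,\qquad\lambda_j=Lb^{-j}.\tag{2}$$
With $h=\sum_{i=0}^J(w/b)^i$, define the potential
$$
\Phi(x)=\prod_{j=0}^J\|x^{(j)}\|^{-2a_j},\qquad a_0=\frac{w^{-J}}{10},\qquad a_j=\frac{w^{j-J}}{10h}\ \ (0<j<J),\qquad a_J=\frac1{10}.
$$
Making the gradient small forces $\Phi$ to grow. The next lemma limits this growth for every step rule.

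**Lemma 3.2.** Suppose
$$m\ge Ch^2w\big(s+\log(rw^J)\big).\tag{3}$$
Run any random subspace method on (2) from a point whose blocks are all nonzero. Then the blocks remain nonzero almost surely, and
$$\mathbb E[\Phi(x_{k+1})\mid\text{past}]\le\Big(1+\frac{Cs}{rw^J}\Big)\Phi(x_k).$$

We say that a method *needs $T$ iterations* if, with probability at least $0.9$, no iterate $x_k$ with $k\le T$ is an $\varepsilon$-FOSP.

**Theorem 3.2 (Lower bound for all random subspace methods).** Let $K=LD/\varepsilon^2\ge C$ and $r\le n$. In each case below there are a convex quadratic of effective dimension $r$ and a starting point, satisfying Assumption 1, with the stated property.

1. If $r\ge C(s+\log(rK))\log^3K$, every random subspace method needs $c(r/s)K$ iterations.
2. If $0<\eta\le1/2$ and $r\ge C\eta^{-2}(s+\log(rK))\log K$, every random subspace method needs $c(r/s)K^{1-\eta}$ iterations.

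Part 1 is tight. If $f$ has effective dimension $r\ge s$ and $g=\nabla f(x)$, then
$$\mathbb E\|Pg\|^2=s\|g\|^2,\qquad\mathbb E\|\Pi P^\top Pg\|^2=s(r+s+1)\|g\|^2 .$$
The step $u=-Pg/(L(r+s+1))$ therefore decreases $f$ by at least $s\|g\|^2/(2L(r+s+1))$ in expectation. Thus subspace gradient descent reaches an $\varepsilon$-FOSP in $O((r/s)K)$ expected iterations, also for nonconvex $f$.

The next corollary shows that the dimension factor in Theorem 3.1 cannot be replaced by a fixed polynomial.

**Corollary 3.1.** Let $L=M=D=1$.

1. Fix $p\in(3/2,2)$. Let $A_p(n,s)$ be the infimum of the constants $A$ with the following property: for every $\varepsilon\in(0,1)$, some random subspace method reaches an $\varepsilon$-FOSP within $A\varepsilon^{-p}$ iterations, with probability at least $1/2$, on every instance satisfying Assumption 1. There are $c_p,C_p>0$ such that, for $n/s\ge C_p$,
$$\exp\big(c_p\min\{n/s,\sqrt n\}\big)\le A_p(n,s)\le\exp(C_p\,n\log n).$$
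2. Let $q\ge2$ and suppose $w=cn/(q^4s\log n)\ge2$. For $\varepsilon=10^{-10}w^{-(q-1)/2}$, there is an instance satisfying Assumptions 1 and 2 on which every random subspace method needs $cw^{q/4}\varepsilon^{-3/2}$ iterations.

For $s,q\le n^{1/10}$ and large $n$, part 2 gives a factor $n^{\Omega(q)}$. At the same accuracy, Theorem 3.1 gives $n^{O(q)}$.

### 3.3 Lower bound for descent methods

RSNR takes steps that increase the objective. Such steps are necessary even in constant dimension.

**Theorem 3.3 (Descent methods).** Let $n\ge s+3$ and $LD/\varepsilon^2\ge8$. There are a convex quadratic of effective dimension $s+3$ and a starting point, satisfying Assumptions 1 and 2 with $q=2$, on which every descent method needs $cs^{-3/2}LD/\varepsilon^2$ iterations.

Consequently, no choice of parameters gives RSHTR a bound $C(n,s)\,\varepsilon^{-p}$ with $p<2$ on general functions when $n\ge s+3$. The same holds for subspace cubic regularization and for exact subspace minimization.

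### 3.4 Local linear convergence

Higuchi et al. (2025) give a local contraction factor $1-\Omega(s/(n\kappa))$ for RSHTR. Its dependence on $n$, $s$ and $\kappa$ cannot be improved by another step rule.

**Theorem 3.4 (Optimality of the local rate).** Let $\kappa\ge2$ be a power of two, and suppose $n\ge C(s+\log(n\kappa))\log^3\kappa$. There is a strongly convex quadratic with condition number $\kappa$ such that, from almost every starting point, every random subspace method satisfies
$$\liminf_{k\to\infty}\|\nabla f(x_k)\|^{1/k}\ge1-\frac{Cs}{n\kappa}\qquad\text{almost surely}.$$

## 4 Future work

Three questions remain open here. For small $s$, the logarithm of the optimal prefactor in Corollary 3.1 is located only between $\sqrt n$ and $n\log n$. For descent methods, we have not treated effective dimensions $s+1$ and $s+2$. Finally, our lower bounds require each step to lie in the fresh subspace, and it would be useful to extend them to subspaces enlarged by a few stored directions.

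## Appendix A. Preparation of the theoretical analysis

### A.1 Existing lemmas

We use the following standard facts (Muirhead, 1982, Chapter 3; Vershynin, 2018, Chapters 3–4). Let $Q$ be an $N\times s$ standard Gaussian matrix, and let $W=Q^\top Q$.

**(F1)** If $\xi$ is uniform on the unit sphere of $\mathbb R^n$ and $n\ge3$, then $\mathbb E|\xi_1|\ge1/\sqrt{2n}$ and the density of $\xi_1$ is at most $\sqrt n/2$.

**(F2)** Let $N\ge Cs$ and $z\sim\mathcal N(0,I_s)$. Each of the events $\frac N2I\preceq W\preceq2NI$ and $\|z\|^2\le N/200$ fails with probability at most $2e^{-cN}$. Also $(\mathbb E\|z\|^p)^{1/p}\le C\sqrt{s+p}$ for $p\ge1$.

**(F3)** For $N\ge s$, the density of $W$ is proportional to $(\det W)^{(N-s-1)/2}e^{-\operatorname{tr}W/2}$. For fixed $z\ne0$, the ratio $\|z\|^2/(z^\top W^{-1}z)$ has law $\chi^2_{N-s+1}$. For a positive integer $p<k/2$, we have $\mathbb E(\chi^2_k)^{-p}\le(k-2p)^{-p}$.

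### A.2 A sketched vector conditioned on the Gram matrix

**Lemma A.1.** Let $N\ge s+2$, let $e\in\mathbb R^N$ be a fixed unit vector, and put $z=Q^\top e$ and $B=1-z^\top W^{-1}z$. Given $W$, the density of $z$ is proportional to $B^{(N-s-2)/2}$ on $\{B>0\}$. If $p$ is a positive integer and $N\ge C(s+p)$, then
$$\mathbb EB^{-1}\le2,\qquad\big(\mathbb E(\|z\|/B)^p\big)^{1/p}\le C\sqrt{s+p}.$$

*Proof.* Write $W=zz^\top+W'$, where $W'$ is an independent Wishart matrix with $N-1$ degrees of freedom. By (F3), the joint density of $(z,W)$ is proportional to $\det(W-zz^\top)^{(N-s-2)/2}e^{-\operatorname{tr}W/2}$. Since $\det(W-zz^\top)=B\det W$, the first claim follows.

The Sherman–Morrison formula and (F3) give $1/B=1+z^\top W'^{-1}z=1+\|z\|^2/Y$, where $Y\sim\chi^2_{N-s}$ is independent of $z$. The moment bounds now follow from (F2) and (F3). ∎

## Appendix B. Proofs for theoretical analysis

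### B.1 The schedule of RSNR

Put $\delta_d=\sigma^{q-d}\delta$ and $v=18q\sigma/\alpha$. By (1),
$$\sqrt{2\Lambda v}=\nu/R=10^{-8}n^{-3}.\tag{4}$$
By induction along the recursion, every call $\mathrm{Relax}(d,\rho)$ has $\delta_d\le\rho\le R$, and all its steps have length at most $3\sigma\rho$.

**Lemma B.1.** The squared step lengths in $\mathrm{Relax}(d,\rho)$ sum to at most $v\rho^2$. A cycle has total length at most $\bar R$ and consists of $T_{\rm cyc}\le(n\Lambda)^{Cq}$ steps. Its squared step lengths, excluding the first step, sum to at most $2vR^2$.

*Proof.* The steps taken directly by the while loop have lengths $\ell_k=3\sigma\rho(1-\alpha\sigma)^k$. Hence $\sum\ell_k\le3\rho/\alpha$ and $\sum\ell_k^2\le9\sigma\rho^2/\alpha$.

Let $c_d\rho$ and $v_d\rho^2$ bound the total length and the sum of squares at depth $d$. We may take $c_0=v_0=0$ and
$$c_d=c_{d-1}+\frac3\alpha(1+2c_{d-1}),\qquad v_d=v_{d-1}+\frac{9\sigma}\alpha(1+4v_{d-1}).$$
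Induction gives $1+2c_d\le(7/\alpha)^d$ and $v_d\le18d\sigma/\alpha\le v\le1/4$.

A cycle therefore has length at most $(1+2/\alpha)(1+c_q)R\le\bar R$. After its first step, the sum of squares is at most $vR^2+4\sigma R^2/\alpha\le2vR^2$.

Each while loop has at most $k_{\max}=1+\log(3R/\delta_1)/(\alpha\sigma)\le(n\Lambda)^C$ rounds. A call at depth $d$ thus has at most $(1+k_{\max})^d-1$ steps, which gives the bound on $T_{\rm cyc}$. ∎

### B.2 The local model and the noise

Fix a cycle starting at $\bar x$. Obtain $H$ from $\nabla^2f(\bar x)$ by replacing each zero eigenvalue with $-M\bar R/2$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H$, and let $y_1,\dots,y_n$ be the coordinates of $x-\bar x+H^{-1}\nabla f(\bar x)$ in an orthonormal eigenbasis. Write $\bar y$ for their initial values.

The cycle stays within distance $\bar R$ of $\bar x$. With $\epsilon_0=M\bar R^2$, Taylor's theorem gives, throughout the cycle,
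$$
\big\|\nabla f(x)-(\lambda_iy_i)_i\big\|\le\epsilon_0,\qquad\Big|f(x)-f(\bar x)-\frac12\sum_i\lambda_i(y_i^2-\bar y_i^2)\Big|\le M\bar R^3.\tag{5}
$$

A step of length $\ell$ at a point with gradient $g$ has conditional mean $-\ell\,\mathbb E|\xi_1|\,g/\|g\|$, interpreted as zero if $g=0$. We call this mean the *drift* and the remainder of the step the *noise*. By (5) and (F1), the drift has the following properties.

**(D1)** If $|\lambda_iy_i|\ge\epsilon_0$, the drift of $y_i$ is zero or has the sign of $-\lambda_iy_i$.

**(D2)** If also $|\lambda_jy_j|\le G$ for all $j$, where $G\ge12\epsilon_0$, then $\|g\|\le\frac{13}{12}\sqrt n\,G$. The drift of $y_i$ then has magnitude at least $4\alpha\ell(|\lambda_iy_i|-\epsilon_0)/G$. This is at least $\alpha\ell$ when $|\lambda_iy_i|\ge G/3$.

Let $\mathcal N$ be the event that, for every coordinate and every interval of consecutive steps in the cycle, the accumulated noise has magnitude at most $(\Lambda\sum\ell^2)^{1/2}$, where the sum runs over that interval. The lengths are deterministic, so the Azuma–Hoeffding inequality gives
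$$\Pr[\mathcal N^c]\le2nT_{\rm cyc}^2e^{-\Lambda/2}\le0.01/U .$$
The last inequality holds for large $C_2$, because $\log(nUT_{\rm cyc}^2)\le Cq(\Lambda_0+\log C_2)$.

### B.3 Analysis of Relax

Group the positive eigenvalues greedily. Let $\mu_d$ be the largest one not yet assigned, and let $I_d$ index the unassigned eigenvalues in $[\mu_d/2,\mu_d]$. By Assumption 2, the groups $I_1,\dots,I_q$ exhaust the positive eigenvalues. Set $\mu_d=0$ for an empty group, and write $I_{\le d}=I_1\cup\dots\cup I_d$.

**Lemma B.2.** On $\mathcal N$, the following holds for every call $\mathrm{Relax}(d,\rho)$ in the cycle and every $G\ge\max\{12\epsilon_0,L\delta\}$. Suppose that

- $|\lambda_iy_i|\le G$ throughout the call for all $i\notin I_{\le d}$, and
- $|y_i|\le G/\lambda_i+\rho$ at the start of the call for all $i\in I_{\le d}$.

Then $|\lambda_iy_i|\le G$ for all $i$ at the end of the call.

The statement is deterministic on $\mathcal N$, so $G$ may depend on the whole trajectory.

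*Proof.* We use induction on $d$. The case $d=0$ is immediate.

Let $\Delta_k=3\rho(1-\alpha\sigma)^k$, and suppose the loop runs for $k=0,\dots,k_*-1$. Round $k$ consists of a *main step* of length $\ell_k=\sigma\Delta_k$ and the recursive call that follows it. We include the initial recursive call in round $0$. Put
$$r_k=\max\{\Delta_k-\delta_d,0\},\qquad G_k=G+\mu_dr_k .$$
Then $r_0\ge2\rho$, $\;0\le r_k-r_{k+1}\le\alpha\ell_k$, and $G_{k_*}=G$. We prove two claims together.

- **(a$_k$)** After every step of round $k$, we have $|y_i|\le G/\lambda_i+r_{k+1}$ for $i\in I_d$. In particular, $|\lambda_iy_i|\le G_{k+1}$ for these $i$.
- **(b$_k$)** Just before the main step of round $k$, or at the end of the call if $k=k_*$, we have $|\lambda_iy_i|\le G_k$ for all $i$.

*The claims (b$_1$), …, (b$_k$) imply (a$_k$).* Fix $i\in I_d$ and put $Y=G/\lambda_i\ge\delta_d$. By symmetry it suffices to bound $y_i$ from above.

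Call a step in round $j$ *low* if it starts with $y_i\le Y+r_j-\Delta_j/3$. The first step of the call is low, since $r_0-\Delta_0/3\ge\rho$. Because $\Delta_j\le Y+r_j$, a step in round $j$ that is not low starts with
$$\lambda_iy_i\ge\tfrac23\lambda_i(Y+r_j)\ge G_j/3 .$$
Its drift in $y_i$ is nonpositive by (D1). If it is the main step and $1\le j\le k$, its drift is at most $-\alpha\ell_j$ by (b$_j$) and (D2).

Fix a step of round $k$. Consider the last low step up to and including it, and let $j$ be the round of that low step. The low step has length at most $\ell_j$.

The squared lengths from round $j$ to the end of the call sum to at most $v\Delta_j^2$. For $j=0$ this follows from Lemma B.1, and for $j\ge1$ the sum is at most $2\sum_{j'\ge j}\ell_{j'}^2\le2\sigma\Delta_j^2/\alpha$. By (4), the noise accumulated after the low step is at most $\Delta_j/6$. After the fixed step, therefore,
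$$
y_i\le Y+r_j-\frac{\Delta_j}3+\ell_j-\alpha\sum_{j<j'\le k}\ell_{j'}+\frac{\Delta_j}6\le Y+r_{k+1}+2\ell_j-\frac{\Delta_j}6\le Y+r_{k+1}.
$$

*The claim (a$_0$) implies (b$_0$).* Apply the induction hypothesis to the initial recursive call, with threshold $G_0$.

*The claims (a$_k$) and (b$_k$) imply (b$_{k+1}$).* For $i\in I_{\le d-1}$ we have $\lambda_i\ge\mu_d$. After the main step of round $k$,
$$|y_i|\le G_k/\lambda_i+\ell_k\le G_{k+1}/\lambda_i+2\ell_k .$$
All other coordinates satisfy $|\lambda_iy_i|\le G_{k+1}$ during the following call $\mathrm{Relax}(d-1,2\ell_k)$, by (a$_k$) and the hypothesis of the lemma. Apply the induction hypothesis with threshold $G_{k+1}$.

These implications give (b$_{k_*}$), which is the conclusion. ∎

### B.4 Proof of Lemma 3.1

Put $X=600n\chi$ and $\epsilon_1=400nM\bar R^3/X$. From (1),
$$X^2\le R\nu,\qquad X\le R,\qquad\epsilon_1\ge\max\{12\epsilon_0,\ L\delta,\ \epsilon_0X/\nu\}.\tag{6}$$
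Also $\epsilon_1\le n^{Cq}MR^2$. For large $C_1$ we therefore have
$$2\sqrt n\,\epsilon_1\le\varepsilon,\qquad\epsilon_1/X+M\bar R\le\sqrt{M\varepsilon}.\tag{7}$$

Let $y^0$ be the position after the first step, and let $y^+$ be the final position. Put $\lambda_-=\max\{0,-\min_i\lambda_i\}$ and $Z_i=\epsilon_0/|\lambda_i|$. Define
$$
\underline G=\max\{\epsilon_1,\lambda_-X\},\qquad G_+=\max_{\lambda_i>0}\lambda_i(|y_i^0|-R),\qquad G_-=\max_{\lambda_i<0}\ \max_y|\lambda_iy_i|,
$$
where $y$ ranges over the positions from $y^0$ to $y^+$, and an empty maximum is zero. Let $G=\max\{\underline G,G_+,G_-\}$.

Work on $\mathcal N$. Applying Lemma B.2 to the successive calls at depth $q$ gives
$$|\lambda_iy_i|\le G\quad\text{for all }i,\text{ before every outer step and at the end of the cycle}.\tag{8}$$

After the first step, every step length and every accumulated noise is at most $\nu$, by Lemma B.1 and (4). Together with (D1), this has two consequences.

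- **(P)** If $\lambda_i>0$, then $|y_i^+|\le\max\{|y_i^0|,Z_i\}+2\nu$. Indeed, after the step that last crosses the level $\max\{|y_i^0|,Z_i\}$ outward, all drifts point inward.
- **(N)** Suppose $\lambda_i<0$ and $|y_i|=t\ge Z_i+\nu$ at some position from $y^0$ onward. By induction on the steps, $y_i$ then keeps its sign and all its drifts point outward. At every later time, $|y_i|$ is at least $t-\nu$ plus the accumulated drift.

*Step 1: the possible increase.* We bound the change of $\frac12\lambda_iy_i^2$ by integrating its slope between $|\bar y_i|$ and $|y_i^+|$. The part of this interval below $Z_i$ contributes at most $\epsilon_0\bar R$.

If $\lambda_i>0$, the rest contributes at most $G(\chi+2\nu)$, by (P) and (8). If $\lambda_i<0$, then (N) gives $|\bar y_i|\le\max\{|y_i^+|,Z_i\}+\chi+\nu$. Moreover $|\lambda_i\bar y_i|\le G+\lambda_-\chi\le2G$, so the rest contributes at most $2G(\chi+\nu)$.

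Each coordinate therefore contributes at most $\epsilon_0\bar R+3G\chi$. Including the error in (5), the total is at most
$$3nG\chi+2nM\bar R^3\le GX/100.\tag{9}$$

*Step 2: if $G>\underline G$, one coordinate decreases the model by at least $GX/4$.*

Suppose $G=G_+$ is attained at $i$. Then $|\bar y_i|\ge G/\lambda_i+R-\chi$, while $|y_i^+|\le G/\lambda_i$ by (8). The decrease is at least $G(R-\chi)\ge GX/4$.

Suppose instead that $G=G_-$ is attained at $i$. Put $t=G/|\lambda_i|$, so that $t>X$ and $Z_i\le t/12$.

- If $|y_i^0|\le t/2$, then $|\bar y_i|\le0.51t$, and (N) gives $|y_i^+|\ge0.99t$. The decrease is at least $\frac12(0.99^2-0.51^2)Gt\ge GX/4$.
- If $|y_i^0|>t/2$, then (N) gives $|y_i|\ge t/3$ throughout the cycle. By (8) and (D2), the outer steps have total outward drift at least $R$. The decrease is at least $(G/3)(R-\chi-\nu)\ge GX/4$.

Combining this with (9), we obtain on $\mathcal N$
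$$f(\bar x^+)-f(\bar x)\le\underline G\,X\big(0.01-0.25\cdot\mathbf 1_{\{G>\underline G\}}\big).\tag{10}$$
The number $\underline G$ is determined by $\bar x$, so we can treat its two possible forms separately.

*Step 3: the case $\underline G=\epsilon_1$.* If $\mathcal N$ holds and $G=\underline G$, then (5) and (8) give $\|\nabla f(\bar x^+)\|\le2\sqrt n\,\epsilon_1$. Also $\nabla^2f(\bar x^+)\succeq-(\epsilon_1/X+M\bar R)I$. By (7), $\bar x^+$ is an $\varepsilon$-SOSP. Since $\epsilon_1X=400nM\bar R^3$, taking expectations in (10) proves the lemma in this case.

*Step 4: the case $\underline G=\lambda_-X>\epsilon_1$.* Choose $i$ with $\lambda_i=-\lambda_-$. By (6), $Z_i\le\nu$.

The direction of the first step is uniform on a hemisphere, or on the sphere if the gradient vanishes. By (F1), its $i$th coordinate has density at most $\sqrt n$. Hence
$$\Pr[|y_i^0|<4\nu]\le8\nu\sqrt n/\chi=1/2 .$$

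Suppose that $\mathcal N$ holds, $|y_i^0|\ge4\nu$, and $G=\underline G$. By (N), $|y_i|\ge3\nu$ from then on. By (8) and (D2), each outer step has outward drift at least $\alpha\sigma R\,\nu/X$. Therefore $|y_i^+|\ge3\nu+R\nu/X>X$. This gives $G_->\underline G$, a contradiction.

It follows that $\Pr[\mathcal N,\ G>\underline G]\ge0.49$. By (10), the expectation in the lemma is at most $-0.11\,\epsilon_1X$, which implies the claimed bound. ∎

### B.5 Proof of Theorem 3.1

Consider a run of $U$ cycles with endpoints $\bar x_1,\dots,\bar x_U$, and put $\bar x_0=x_0$. Let $\mathcal G_j$ be the event that $\mathcal N$ holds in each of the first $j$ cycles. Then $\Pr[\mathcal G_U]\ge0.99$, and by telescoping,
$$\sum_{j=1}^U\mathbf 1_{\mathcal G_j}\big(f(\bar x_j)-f(\bar x_{j-1})\big)\ge-D .$$
Take expectations and apply Lemma 3.1 conditionally on the history before each cycle. This gives
$$\frac1U\sum_{j=1}^U\Pr[\mathcal G_j,\ \bar x_j\text{ is not an }\varepsilon\text{-SOSP}]\le0.1+\frac{10D}{400nM\bar R^3U}\le0.11 .$$
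A uniformly chosen endpoint therefore fails with probability at most $0.12$. The number of iterations is at most $UT_{\rm cyc}$, which has the stated order by (1) and Lemma B.1. ∎

### B.6 Proof of Lemma 3.2

We now use the notation of Section 3.2. Condition on the past and the seed, and omit the index $k$. Let $Q_j\in\mathbb R^{n_j\times s}$ be the rows of $P^\top$ in block $j$, and put
$$
W_j=Q_j^\top Q_j,\qquad z_j=\frac{Q_j^\top x^{(j)}}{\|x^{(j)}\|},\qquad B_j=1-z_j^\top W_j^{-1}z_j,\qquad G_j=\lambda_j\|x^{(j)}\|.
$$
Let $*$ denote an index that maximizes $G_j$.

The restricted function has gradient $\tilde g=\sum_jG_jz_j$ at zero and Hessian $\sum_j\lambda_jW_j$. Let $\mathcal O$ be the $\sigma$-field generated by $\tilde g$, all the $W_j$, and the rows of $P^\top$ outside the blocks. Then $u$ is $\mathcal O$-measurable.

*Step 1: what the observation reveals about each block.* Put $\omega=\mathbb E[\|z_*\|/B_*\mid\mathcal O]$, and let $\mathcal E_0\in\mathcal O$ be the event
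$$\tfrac12n_jI\preceq W_j\preceq2n_jI\ \text{ for all }j,\qquad\omega\le\frac{\sqrt{m/w}}{400h}.$$
We claim that on $\mathcal E_0$,
$$\|\mathbb E[z_j\mid\mathcal O]\|\le8\,\omega\,G_j/G_*\qquad\text{for all }j.\tag{11}$$

For $j=*$, this follows from $B_*\le1$. For $j\ne*$, condition on all the $W_i$. The vectors $z_i$ are then independent, with the densities in Lemma A.1. Let $\varphi$ be smooth with compact support. Integrating by parts in $z_j$ and then in $z_*$ gives
$$
\mathbb E[z_j\varphi(\tilde g)]=\frac{G_jW_j}{n_j-s}\,\mathbb E[B_j\nabla\varphi(\tilde g)]=\frac{G_j}{G_*}\,\frac{n_*-s-2}{n_j-s}\,W_jW_*^{-1}\,\mathbb E\Big[\frac{B_jz_*}{B_*}\varphi(\tilde g)\Big].
$$
Both equalities use $\nabla_zB^{k/2}=-kB^{k/2-1}W^{-1}z$, and the boundary terms vanish with $B$. Since $\varphi$ is arbitrary,
$$\mathbb E[z_j\mid\mathcal O]=\frac{G_j}{G_*}\,\frac{n_*-s-2}{n_j-s}\,W_jW_*^{-1}\,\mathbb E\Big[\frac{B_jz_*}{B_*}\,\Big|\,\mathcal O\Big].$$
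On $\mathcal E_0$ we have $\|W_j\|/(n_j-s)\le4$ and $(n_*-s-2)\|W_*^{-1}\|\le2$. As $B_j\le1$, this proves (11).

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the events $\|z_j\|^2\le n_j/200$. By Jensen's inequality and Lemma A.1, $(\mathbb E\omega^p)^{1/p}\le C\sqrt{s+p}$ for $p=2$ and for $p=\lceil3\log(rw^J)\rceil$. Markov's inequality, (F2) and (3) now give
$$\mathbb E\omega^2\le Cs,\qquad\Pr[\mathcal E^c]\le(rw^J)^{-2}.\tag{12}$$

*Step 2: the change in the potential.* Define
$$t_j=\frac{\sqrt{u^\top W_ju}}{\|x^{(j)}\|},\qquad\zeta_j=\frac{z_j^\top u}{\sqrt{u^\top W_ju}},$$
with $\zeta_j=0$ if $u=0$. The numbers $t_j$ are $\mathcal O$-measurable, and $\zeta_j^2\le1-B_j$. The step multiplies $\|x^{(j)}\|^2$ by
$$1+2t_j\zeta_j+t_j^2\ge1-\zeta_j^2\ge B_j>0.\tag{13}$$
Thus the blocks stay nonzero, and the potential is multiplied by
$$F=\prod_j(1+2t_j\zeta_j+t_j^2)^{-a_j}.$$

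On $\mathcal E$ we have $|\zeta_j|\le1/10$. For $|\zeta|\le1/10$,
$$
\log(1+2t\zeta+t^2)\ge\begin{cases}2t\zeta+t^2/4,&0\le t\le1,\\ 1/4,&t>1.\end{cases}
$$
The first case follows from $\log(1+y)\ge y-0.51y^2$ for $y\ge-0.01$. In the second case the argument of the logarithm is at least $1.8$. Hence $F\le e^{Z-V/4}$ on $\mathcal E$, where
$$Z=-2\sum_{j:\,t_j\le1}a_jt_j\zeta_j,\qquad V=\sum_ja_j\min\{1,t_j^2\}.$$

Since $w\ge\sqrt2$, the total weight $A=\sum_ja_j$ lies in $[0.1,0.45]$. Thus $|Z|\le0.9$ always. On $\mathcal E$, Cauchy–Schwarz gives $Z^2\le0.04AV\le V/50$. Using $e^Z\le1+Z+Z^2$, we obtain
$$F\,\mathbf 1_{\mathcal E}\le e^{-V/4}(1+Z+V/50).$$
This also holds outside $\mathcal E$, because the right side is nonnegative. Therefore
$$\mathbb E[F\mathbf 1_{\mathcal E}\mid\mathcal O]\le\mathbf 1_{\mathcal E_0}\exp\big(\mathbb E[Z\mid\mathcal O]-V/5\big).\tag{14}$$

*Step 3: comparison of drift and noise.* Work on $\mathcal E_0$, and put $\beta=\|u\|/G_*$ and $\tau=\beta\sqrt{m/2}$. By the bounds on $W_j$ and by (11),
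$$t_j\ge\beta\lambda_j\sqrt{n_j/2}\ge\tau\lambda_j,\qquad\mathbb E[Z\mid\mathcal O]\le16\beta\omega\sum_{j:\,\tau\lambda_j\le1}a_j\lambda_j.\tag{15}$$
We bound the exponent in (14) in three cases.

- *Suppose $\tau\lambda_J>1$.* The sum in (15) is empty, so the exponent is nonpositive.

- *Suppose $\tau\lambda_i\le1<\tau\lambda_{i-1}$ for some $i\ge1$.* By the definition of $h$, we have $\sum_{j\ge i}a_j\lambda_j\le w^{i-J}\lambda_i/5$. Hence
$$\mathbb E[Z\mid\mathcal O]\le\frac{5\omega}{\sqrt m}\,w^{i-J}\tau\lambda_i .$$
Blocks $i-1$ and $i$ alone give
$$V\ge\frac{w^{i-J}}{10h}\Big(\frac1w+(\tau\lambda_i)^2\Big)\ge\frac{w^{i-J}\tau\lambda_i}{5h\sqrt w}.$$
The bound on $\omega$ in $\mathcal E_0$ shows that the exponent is again nonpositive.

- *Suppose $\tau L\le1$.* Since $\sum_ja_j\lambda_j\le0.3\,w^{-J}L$, keeping only block $0$ in $V$ bounds the exponent by
$$w^{-J}\Big(5\omega\beta L-\frac1{50}\min\Big\{1,\frac{n_0\beta^2L^2}2\Big\}\Big)\le\frac{625\,\omega^2}{n_0w^J}.$$
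If the minimum equals $1$, this follows from $5\omega\beta L\le5\omega\sqrt{2/m}\le1/50$. Otherwise it follows by maximizing over $\beta L$.

The last bound is at most $1$ on $\mathcal E_0$, and $n_0\ge r/2$. By (12) and (14),
$$\mathbb E[F\mathbf 1_{\mathcal E}]\le1+\frac{Cs}{rw^J}.$$

*Step 4: the exceptional event.* The variables $B_j$ are independent. By (13), Jensen's inequality and Lemma A.1,
$$\mathbb EF^2\le\prod_j(\mathbb EB_j^{-1})^{2a_j}\le2 .$$
Cauchy–Schwarz and (12) give $\mathbb E[F\mathbf 1_{\mathcal E^c}]\le\sqrt2/(rw^J)$. Adding the two contributions proves the lemma. ∎

### B.7 Proofs of Theorem 3.2 and Corollary 3.1

Let $\Gamma=10^{10}$, and start (2) at a point with $\lambda_j\|x_0^{(j)}\|=\Gamma\varepsilon$ for all $j$. Since $b\ge2$,
$$f(x_0)-\inf f\le\Gamma^2\varepsilon^2b^J/L.\tag{16}$$
At an $\varepsilon$-FOSP, every block has shrunk by a factor of at least $\Gamma$. The potential has then grown by a factor of at least $\Gamma^{2A}\ge100$.

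By Lemma 3.2, $\Phi(x_k)(1+Cs/(rw^J))^{-k}$ is a nonnegative supermartingale. Its maximal inequality gives
$$\Pr[\text{some }x_k\text{ with }k\le T\text{ is an }\varepsilon\text{-FOSP}]\le0.01\exp\Big(\frac{CsT}{rw^J}\Big).$$
Under (3), we conclude that
$$\text{every random subspace method needs }c(r/s)w^J\text{ iterations}.\tag{17}$$

**Proof of Theorem 3.2.** Take $b=2$ and $J=\lfloor\log_2(K/\Gamma^2)\rfloor$. By (16), Assumption 1 holds. For part 1, take $w=2$, so that $h=J+1$. For part 2, take $w=2^{1-\eta}$, so that $h\le(1-2^{-\eta})^{-1}\le2/\eta$. In each case the hypothesis on $r$ implies (3), and (17) gives the result. ∎

**Proof of Corollary 3.1.** For the lower bound in part 1, put $\eta=(2-p)/4$. Choose $K=\varepsilon^{-2}$ with $\log K=c\eta^2\min\{n/s,\sqrt n\}$. For small $c$ and large $C_p$, part 2 of Theorem 3.2 applies with $r=n$. It gives
$$A_p(n,s)\ge c(n/s)K^{1-\eta-p/2}\ge K^\eta .$$

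For the upper bound, apply Theorem 3.1 with $q=n$. Here $\Lambda_0\le\log(3n)+2\log(1/\varepsilon)$. The inequality $t^N\le(N/a)^Ne^{at}$, valid for $t,N,a>0$, gives $(n\Lambda_0)^{Cn}\le e^{C_pn\log n}\,\varepsilon^{-(p-3/2)}$.

For part 2, take $r=n$, $J=q-1$ and $b=w$. Then $h=q$, and the choice of $w$ implies (3). The Hessian has $q$ distinct eigenvalues, and (16) bounds the initial gap by $1$. Finally, (17) gives $c(n/s)w^{q-1}\ge c'w^{q/4}\varepsilon^{-3/2}$ iterations. ∎

### B.8 Proof of Theorem 3.3

Put $\mu=8\varepsilon^2/D$, $\kappa=L/\mu\ge1$ and $t_0=4\varepsilon/\mu$. Let
$$f(t,y)=\frac\mu2t^2+\frac L2\|y\|^2,\qquad t\in\mathbb R,\quad y\in\mathbb R^{s+2},$$
with no dependence on the remaining coordinates. Start at $(t_0,0)$, where $f=D$. A descent method always satisfies
$$|t|\le t_0,\qquad\|y\|\le t_0/\sqrt\kappa.\tag{18}$$

Consider one iteration, conditioned on the past and the seed. Let $p^\top$ and $Q$ be the rows of $P^\top$ belonging to $t$ and $y$. Put
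$$W=Q^\top Q,\qquad a=W^{-1/2}p,\qquad\vartheta=W^{-1/2}Q^\top e,\qquad v=W^{1/2}u,$$
where $e=y/\|y\|$, or any fixed unit vector if $y=0$. By Lemma A.1 with $N=s+2$, the vector $\vartheta$ is uniform in the unit ball of $\mathbb R^s$ and independent of $(W,p)$. By (F3), $\mathbb E\|a\|^2\le s$.

The step satisfies $t^+-t=a^\top v$ and $\|y^+-y\|=\|v\|$. Hence (18) gives
$$\mathbb E(t^+-t)^2\le4st_0^2/\kappa.\tag{19}$$

To bound the mean, condition further on $W$, $pp^\top$ and the remaining rows of $P^\top$. Then $a=\pm a_0$ for a fixed vector $a_0$, with a uniform sign. The vector $v$ is a function of
$$o=W^{-1/2}\tilde g/L=ta/\kappa+\|y\|\vartheta .$$
Descent implies $o^\top v+\frac12\|v\|^2\le0$. With $d=|t|\,\|a\|/\kappa$, this gives $\|v\|\le2\|o\|\le2(d+\|y\|)$.

If $y\ne0$, the two conditional laws of $o$ are uniform on balls of radius $\|y\|$ whose centers are $2d$ apart. Their total variation distance is
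$$\Pr\big[|\vartheta_1|\le d/\|y\|\big]\le\min\big\{1,\sqrt{s+2}\;d/\|y\|\big\}.$$
Here we used (F1), since $\vartheta_1$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{s+2}$. If $y=0$, we bound the distance by $1$.

The conditional mean of $a^\top v$ is half the difference between the means of $a_0^\top v$ under the two laws. Its magnitude is therefore at most $2\|a\|(d+\|y\|)$ times their total variation distance, and hence at most $2(1+\sqrt{s+2})\,d\,\|a\|$. Averaging gives
$$|\mathbb E(t^+-t)|\le6s^{3/2}t_0/\kappa.\tag{20}$$

Let $T\le\kappa/(10^3s^{3/2})$. By (20), the total drift of $t$ up to time $T$ is at most $0.006\,t_0$. By (19) and Doob's inequality, its martingale part stays below $0.4\,t_0$ in magnitude with probability at least $0.97$. On this event, $t_k\ge t_0/2$ and $\|\nabla f(x_k)\|\ge2\varepsilon$ for all $k\le T$. Since $\kappa=LD/(8\varepsilon^2)$, the theorem follows. ∎

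### B.9 Proof of Theorem 3.4

Use (2) with $r=n$, $b=w=2$ and $J=\log_2\kappa$. The hypothesis implies (3), and almost every starting point has all blocks nonzero.

By Lemma 3.2, $\Phi(x_k)(1+Cs/(n\kappa))^{-k}$ is a nonnegative supermartingale, so it is almost surely bounded. Since $\|x^{(j)}\|\le\|\nabla f(x)\|/\lambda_j$, we have
$$\Phi(x)\ge\|\nabla f(x)\|^{-2A}\prod_j\lambda_j^{2a_j}.$$
As $2A\ge1/5$, almost surely
$$\liminf_{k\to\infty}\|\nabla f(x_k)\|^{1/k}\ge\Big(1+\frac{Cs}{n\kappa}\Big)^{-5}\ge1-\frac{5Cs}{n\kappa}.\qquad∎$$
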